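\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sym}{\mathfrak S}

\title{The Sample Size Needed to Find the Direction\\ of a Circular Winding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majumdar's circular Chatterjee coefficient detects a response that winds several times around the circle, but it does not show which way the response turns. We determine how far any statistic can go in supplying this sign. Suppose that the response is a noiseless, continuous, strictly monotone function of the predictor, making at most $k$ turns, and that the predictor has an unknown non-atomic law. We prove that the worst-case sample size needed to find the direction with error probability $\delta\le1/4$ is, up to absolute constants,
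\[
  \frac{k}{\log\{2+k/\log(1/\delta)\}}.
\]
For fixed $\delta$ this has order $k/\log k$, whereas order $k^{2/3}$ suffices for windings of constant speed. A signed combination of lagged cyclic rank increments attains the bound. The lower bound applies to all statistics, including those not based on ranks. Order $k/\log^3k$ observations remain necessary when every turn is required to have the same probability. The proof constructs random increasing and decreasing interval exchanges whose expected pattern volumes agree up to any prescribed order, while their expected numbers of pieces stay bounded.
\end{abstract}

\section{Introduction}

A circular response can turn several times while its predictor turns once, and it can do so in either direction. One may therefore ask both whether the response is determined by the predictor and whether the two turn the same way. This paper finds, up to constant factors, how many observations the second question requires when the relationship is monotone and noiseless and the marginal distributions are unknown.

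For the first question, Majumdar \cite{majumdar} introduced a circular form of Chatterjee's coefficient \cite{chatterjee}. If $d_1,\ldots,d_n$ are the cyclic rank increments of the response between neighbouring predictor values, then
\[
  \xi_n^\circ=1-\frac6{n+1}\sum_{i=1}^n h(d_i/n),\qquad h(t)=t(1-t).
\]
For non-atomic marginals it tends to one exactly under functional dependence. It is unchanged by a reflection of the response circle \cite[Proposition 3.3]{majumdar}, so it treats $Y=kX$ and $Y=-kX$ alike. The classical circular correlations \cite{fisherlee,js} do have a sign, but the simulations in \cite{majumdar} show them to be close to zero already for $Y=2X$. A natural improvement would be a coefficient that responds to multiple windings and also reports their direction.

Work on Chatterjee's coefficient for real data has used comparisons beyond adjacent ranks to increase power and efficiency \cite{linhan,brace}, and has developed bias corrections \cite{dettehan}. Siburg \cite{siburg} extracts increasing and decreasing parts from the population coefficient. Those parts describe monotonicity across the whole line, which a map with many turns loses once the circle is cut.

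The closest quantitative result comes from card shuffling. If $X$ is uniform and $Y=kX$ modulo one, the sample ranks form a riffle shuffle with $k$ packets. By the work of Bayer and Diaconis \cite{bayerdiaconis}, they are asymptotically uniform when $n=o(k^{2/3})$, and their number of descents reveals the direction when $n/k^{2/3}\to\infty$; see Fulman \cite{fulman} for shuffles with cuts. For general monotone windings this gives a lower bound of order $k^{2/3}$, and counting cyclic descents gives the upper bound $2k+1$. We know of no better earlier bounds for this problem. Related problems have threshold $k^{4/5}$, namely the mixing of shelf shuffles \cite{ottolinichen} and the comparison of two densities with $k$ crossings \cite{dkn}.

We show that the correct order is $k/\log k$, and we also find the dependence on the error probability. Thus a signed coefficient computed from $n$ observations can be reliable for all monotone windings with up to a small constant times $n\log n$ turns. With a large constant times $n\log n$ turns, every statistic is asymptotically no better than a coin toss in the worst case.

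The order $k/\log k$ is familiar from support size estimation, and we borrow the general method of polynomial approximation and moment matching from Valiant and Valiant \cite{valiant} and Wu and Yang \cite{wuyang}. Reductions from support size also give a lower bound of order $k/\log k$ for testing whether a Boolean function has at most $k$ alternations \cite{bfh,parity}. In those problems it is enough to match moments of the sizes of the pieces. Here both hypotheses allow only $k$ pieces, and any two observations in the same piece display the true direction. There are at least of order $n^2/k$ such pairs on average. They must be masked by pairs from different pieces, and the larger patterns created by this masking must be masked in turn. The main new step is an iteration that does this exactly, up to any given pattern length, at a bounded cost in the number of pieces.

Section~\ref{sec:problem} states the problem and the main theorem. Section~\ref{sec:upper} constructs the signed statistic. Section~\ref{sec:blocks} contains the pattern matching construction, and Section~\ref{sec:lower} derives the lower bound from it.

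\subsection{Notation}

Let $\T=\mathbb R/\mathbb Z$, and let $[z]_1\in[0,1)$ be the representative of $z$ modulo one. Logarithms are natural unless a base is shown. The set of permutations of length $m$ is $\Sym_m$, with $\Sym_0$ containing only the empty permutation, and $|\tau|$ is the length of $\tau$. We write $\iota_m^+=12\cdots m$ and $\iota_m^-=m\cdots21$. The \emph{pattern} of $m$ points in the plane without tied coordinates is the permutation listing the ranks of their heights from left to right.

\section{The direction problem}\label{sec:problem}

A \emph{covering map} is a map $f:\T\to\T$ with a continuous, strictly monotone lift $\tilde f:\mathbb R\to\mathbb R$. Its degree is the nonzero integer $\deg f=\tilde f(x+1)-\tilde f(x)$.

\begin{definition}[Winding classes and minimax error]
For an integer $k\ge1$ and a sign $\epsilon\in\{+,-\}$, let $\mathcal W_k^\epsilon$ be the set of laws of $(X,f(X))$, where $X$ is non-atomic and $f$ is a covering map with $1\le\epsilon\deg f\le k$. Such a law is \emph{balanced} if the preimages under $f$ of some point divide $\T$ into $|\deg f|$ arcs of equal probability.

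A \emph{rule} is a measurable map $\varphi:(\T^2)^n\to[0,1]$, giving the probability of answering $+$. For an iid sample of size $n$, put
\[
  R(n,k)=\inf_\varphi\max\Big\{\sup_{P\in\mathcal W_k^+}\E_P(1-\varphi),\ \sup_{P\in\mathcal W_k^-}\E_P\,\varphi\Big\}.
\]
Define $R_{\rm bal}(n,k)$ in the same way using only balanced laws, and let
\[
  n^*(k,\delta)=\min\{n\ge1:R(n,k)\le\delta\}.
\]
\end{definition}

All these laws have non-atomic marginals, and their population coefficient $\xi^\circ$ equals one. The models $Y=\pm kX$ with uniform $X$ are balanced. The error $R(n,k)$ is nonincreasing in $n$, and a coin toss shows that it is at most $1/2$.

\begin{theorem}[Sample size for the direction]\label{thm:main}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For all $k\ge1$ and $0<\delta\le1/4$,
\[
  \frac{ck}{\log\{2+k/\log(1/\delta)\}}\le n^*(k,\delta)\le\frac{Ck}{\log\{2+k/\log(1/\delta)\}}.
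\]
The upper bound is attained by a rule based on cyclic ranks. The lower bound holds even if $f$ is known to be piecewise linear of degree exactly $k$ or $-k$, and $X$ is known to have a positive, piecewise constant density.
\item Let $n\ge C$. If $k\le cn\log n$, then $R(n,k)\le e^{-\sqrt n}$, by a rule that does not depend on $k$. If $k\ge Cn\log n$, then $R(n,k)\ge1/2-C/n$.
\item If $n\ge C$ and $k\ge Cn\log^3n$, then $R_{\rm bal}(n,k)\ge1/2-C/n$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:finish}.

\section{A signed cyclic-rank statistic}\label{sec:upper}

Let $Y_{[1]},\ldots,Y_{[n]}$ be the responses in the counterclockwise order of the predictors, with indices read modulo $n$. Let $\rho_i$ be the cyclic rank of $Y_{[i]}$. We replace $h$ by its derivative $1-2t$ and allow larger lags.

\begin{definition}[Lagged signed coefficients]
For $1\le j\le n-1$, put
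\[
  d_{i,j}=(\rho_{i+j}-\rho_i)\bmod n,\qquad
  \omega_{n,j}=\frac1n\sum_{i=1}^n\Big(1-\frac{2d_{i,j}}n\Big).
\]
\end{definition}

These statistics do not depend on the origins of the circles, and they change sign when the response is reflected. Represent the responses in $[0,1)$ and let $W_j$ be the number of $i$ with $Y_{[i+j]}<Y_{[i]}$. We have $[y'-y]_1=y'-y+\mathbf 1\{y'<y\}$, and the differences $Y_{[i+j]}-Y_{[i]}$ sum to zero. The same argument applies to the ranks. Hence, in the absence of ties,
\begin{equation}\label{eq:descent}
  \omega_{n,j}=1-\frac{2W_j}n=\frac1n\sum_{i=1}^n\big(1-2[Y_{[i+j]}-Y_{[i]}]_1\big).
\end{equation}
Write $\beta_j(t)=(n-1)\binom{n-2}{j-1}t^{j-1}(1-t)^{n-1-j}$ for the Beta$(j,n-j)$ density.

\begin{lemma}[Means of the lagged coefficients]\label{lem:mean}
For each law in $\mathcal W_k^+$ there is a bounded function $G$ with $1-2kt\le G(t)\le1$ such that
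\[
  \E\,\omega_{n,j}=\int_0^1G(t)\beta_j(t)\,dt,\qquad1\le j\le n-1.
\]
Also, $\omega_{n,1}\ge1-2k/n$ almost surely. Consequently $R(n,k)=0$ for $n>2k$.
\end{lemma}

\begin{proof}
Write $X_i=Q(S_i)$, where the $S_i$ are iid uniform and $Q$ is the quantile function of $X$ on $[0,1)$. Extend $Q$ by $Q(0)=0$ and $Q(s+1)=Q(s)+1$. Then $u=\tilde f\circ Q$ is increasing and $u(s+1)=u(s)+\deg f$. Define
\[
  G(t)=1-2\int_0^1[u(s+t)-u(s)]_1\,ds.
\]
The bounds on $G$ follow from $0\le[z]_1\le z$ for $z\ge0$ and
\[
  \int_0^1\{u(s+t)-u(s)\}\,ds=\int_0^t\{u(s+1)-u(s)\}\,ds\le kt.
\]
Given $S_1$, the distance to its $j$th successor is the $j$th order statistic of $n-1$ uniform variables, which has density $\beta_j$. Exchangeability and \eqref{eq:descent} give the formula for the mean.

Finally, the increments of $\tilde f$ between neighbouring predictors are positive and sum to $\deg f$. Their fractional parts therefore sum to at most $k$. This gives the bound on $\omega_{n,1}$, and reflection gives $\omega_{n,1}\le-(1-2k/n)$ on $\mathcal W_k^-$.
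\end{proof}

The sign of $G$ is known for $t<1/(2k)$, but $\beta_1$ has mean $1/n$. We therefore combine the $\beta_j$ into a density closer to zero. Signed combinations of gapped statistics are used for a similar purpose in trace reconstruction \cite{cdlss,mazooji}. The density below is the classical solution of an extremal problem for polynomials \cite[Chapter VII]{szego}.

\begin{lemma}[A density concentrated near zero]\label{lem:kernel}
Let $r\ge1$ and $n\ge4r$ be integers. There are real numbers $c_1,\ldots,c_{2r-1}$ with $\sum_j|c_j|\le8r\,25^r$ such that $\kappa=\sum_jc_j\beta_j$ is a probability density on $[0,1]$ with mean at most $3/(nr)$.
\end{lemma}

\begin{proof}
Put $a=n-2r$. The Jacobi polynomial
\[
  P(t)=P_r^{(0,a)}(1-2t)=\sum_{i=0}^r(-1)^ie_it^i,\qquad e_i=\binom ri\binom{n-r+i}i,
\]
is orthogonal to polynomials of lower degree for the weight $(1-t)^a$ on $[0,1]$, and it has zeros $0<t_1<\cdots<t_r<1$ \cite[Chapters III and IV]{szego}. Thus $e_i$ is the $i$th elementary symmetric function of the $1/t_l$. We have $e_1=r(n-r+1)$ and $e_2\le e_1^2/4$, with $e_2=0$ when $r=1$. Therefore
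\[
  \frac{e_1}{t_1}\ge\sum_lt_l^{-2}=e_1^2-2e_2\ge\frac{e_1^2}2,
\]
and so $t_1\le2/e_1\le3/(nr)$.

Let $P_1(t)=\prod_{l\ge2}(1-t/t_l)$ and $\kappa(t)=P_1(t)^2(1-t)^a/Z$, where $Z$ makes the integral one. Orthogonality of $P$ and $P_1$ gives $\int(1-t/t_1)\kappa(t)\,dt=0$, so $\kappa$ has mean $t_1$. On $[0,1/e_1]$, both $P_1(t)$ and $(1-t)^a$ are at least $1-e_1t$. Hence $Z\ge1/(4e_1)$.

Writing $1-t/t_l=(1-t)-(1/t_l-1)t$, we obtain
\[
  P_1(t)=\sum_{i=0}^{r-1}(-1)^i\tilde e_it^i(1-t)^{r-1-i},\qquad
  0\le\tilde e_i\le e_i\le\binom ri\frac{n^i}{i!}.
\]
It follows that $\kappa=\sum_jc_j\beta_j$ with
\[
  c_{m+1}=\frac{(-1)^m\sum_{i+i'=m}\tilde e_i\tilde e_{i'}}{Z(n-1)\binom{n-2}m},\qquad0\le m\le2r-2.
\]
For these $m$ we have $\binom{n-2}m\ge(n/2)^m/m!$. Using also $\binom mi\le2^m$, we get
\[
  \sum_j|c_j|\le\frac{4e_1}{n-1}\sum_{i,i'}\binom ri\binom r{i'}4^{i+i'}\le8r\,25^r.\qedhere
\]
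\end{proof}

\begin{theorem}[Error of the signed statistic]\label{thm:upper}
Let $n\ge4r$ and $T_{n,r}=\sum_{j=1}^{2r-1}c_j\omega_{n,j}$. Under every law in $\mathcal W_k^\epsilon$,
\[
  1-\frac{6k}{nr}\le\epsilon\,\E T_{n,r}\le1.
\]
If $k\le nr/12$, then $\PP(\epsilon T_{n,r}\le0)\le\exp(-ne^{-18r})$.
\end{theorem}

\begin{proof}
By reflection we may take $\epsilon=+$. Then $\E T_{n,r}=\int G\kappa$, and the first claim follows from Lemmas~\ref{lem:mean} and~\ref{lem:kernel}.

For the second claim, express $T_{n,r}$ through the $W_j$, breaking any predictor ties by index. The count $W_j$ compares the ends of the $n$ cyclic windows of $j+1$ consecutive observations. When one observation is changed, the only windows affected are the $j+1$ that contained it and at most $j$ others into which it is inserted. Thus $W_j$ changes by at most $3j$, and $T_{n,r}$ by at most $b=96r^2\,25^r/n$.

McDiarmid's inequality \cite{mcdiarmid} bounds the probability of falling at least $s$ below the mean by $\exp\{-2s^2/(nb^2)\}$. Since $\E T_{n,r}\ge1/2$,
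\[
  \PP(T_{n,r}\le0)\le\exp\Big(-\frac n{18432\,r^4\,625^r}\Big)\le\exp(-ne^{-18r}).
\]
The last step uses $r^4\le5^r$ and $18432\cdot3125<e^{18}$.
\end{proof}

\begin{remark}[A known predictor law]\label{rem:known}
If the law of $X$ is known, the $S_i$ are observed. Their smallest circular spacing has mean $n^{-2}$, and its starting point is uniform and independent of its length. Answer $+$ if the response increment across that spacing, taken in $[0,1)$, is below $1/2$. The bound on $G$ and Markov's inequality show that the error is at most $2k/n^2$. Thus order $\sqrt k$ observations suffice. A rank rule cannot use this information, so for rank rules the lower bounds of Theorem~\ref{thm:main} hold even when $X$ is known to be uniform.
\end{remark}

\section{Increasing and decreasing blocks with the same patterns}\label{sec:blocks}

Fix an integer $q\ge1$, the largest pattern length to be matched. All constants in this section are independent of $q$.

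\subsection{Blocks and pattern volumes}

\begin{definition}[Blocks]
A \emph{block} $\gamma$ consists of a sign $\epsilon$, an integer $p=p(\gamma)\ge0$, a permutation $\sigma\in\Sym_p$, and positive dyadic rationals $x_1,\ldots,x_p$. Its length is $|\gamma|=\sum_ix_i$. Divide $[0,|\gamma|]$ into consecutive \emph{segments} of lengths $x_1,\ldots,x_p$. The map $g_\gamma$ rearranges them within $[0,|\gamma|]$, with slope $1$ or $-1$ according to $\epsilon$, so that the $i$th segment becomes the $\sigma(i)$th. We write $D(\gamma)$ for the least $D\in\{1,2,4,\ldots\}$ such that all the $Dx_i$ are integers.
\end{definition}

The values of $g_\gamma$ at the endpoints of segments play no role. After rescaling, these maps define shuffles of Min in the sense of \cite{mst}. A segment can be subdivided without changing the map. Let $I^\epsilon(x)$ be the block of sign $\epsilon$ with one segment of length $x$, and let $I^\epsilon(0)$ be the empty block of that sign.

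For $\tau\in\Sym_m$, let $V_\tau(\gamma)$ be the volume of the set of $0<t_1<\cdots<t_m<|\gamma|$ for which the points $(t_i,g_\gamma(t_i))$ have pattern $\tau$. For $m=0$ this volume is one. Then
\begin{equation}\label{eq:total}
  \sum_{\tau\in\Sym_m}V_\tau(\gamma)=\frac{|\gamma|^m}{m!}.
\end{equation}
In the vector space whose basis is the set of permutations of length at most $q$, put
\[
  V(\gamma)=\sum_{|\tau|\le q}V_\tau(\gamma)\,\tau.
\]
For example,
\begin{equation}\label{eq:segment}
  V(I^\epsilon(x))=\sum_{m=0}^q\frac{x^m}{m!}\,\iota_m^\epsilon.
\end{equation}
For a signed measure $\mu$ on the countable set of blocks, write $V(\mu)=\sum_\gamma\mu(\gamma)V(\gamma)$ whenever the sum converges absolutely.

Let $\sigma\in\Sym_p$, and let $\gamma_1,\ldots,\gamma_p$ be blocks of one sign. Their \emph{inflation} $\sigma[\gamma_1,\ldots,\gamma_p]$ is the block obtained by placing their graphs from left to right, with the range of $\gamma_i$ in the $\sigma(i)$th position from the bottom. Empty blocks contribute nothing. The same operation on permutations gives the usual inflation $\sigma[\tau_1,\ldots,\tau_p]$ \cite{albert}. Extend both operations multilinearly, discarding permutations longer than $q$. Splitting the points $t_i$ according to the block in which they fall shows that
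\begin{equation}\label{eq:inflate}
  V(\sigma[\mu_1,\ldots,\mu_p])=\sigma[V(\mu_1),\ldots,V(\mu_p)]
\end{equation}
for point masses, and hence for all finitely supported signed measures on blocks of one sign.

\subsection{Reversing the sign of a block}

We measure size with the increasing function
\[
  v(z)=(1+z)^4e^{z/(4q)},\qquad z\ge0,
\]
which satisfies $v\ge1$ and $v(z+z')\le v(z)v(z')$. The first lemma provides a signed combination of segments whose pattern vector is that of a single point.

\begin{lemma}[Extrapolation weights]\label{lem:weights}
There is a finitely supported signed measure $\Lambda$ on the nonnegative integers such that
\[
  \int y^m\,\Lambda(dy)=\mathbf 1\{m=1\}\quad(0\le m\le q),\qquad\int v\,d|\Lambda|\le C_0,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $A=\{2,3,5,6\}$ and $B=A\cup\{1^2,2^2,\ldots,q^2\}$. For $b\in B$ put
\[
  w_b=\prod_{b'\in B\setminus\{b\}}\frac{b'}{b'-b},\qquad\text{and let}\qquad
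  \Lambda=\sum_{b\in B}\frac{w_b}b(\delta_b-\delta_0).
\]
The total mass of $\Lambda$ is zero. Lagrange interpolation at zero gives $\sum_bw_bb^{m-1}=\mathbf 1\{m=1\}$ for $1\le m\le q$. This proves the moment identities.

For $a\in A$ and $b\in B\setminus\{a\}$ we have $b\le a+|b-a|\le7|b-a|$, and so $a/|b-a|\le42/b$. Hence $|w_a|\le\prod_{b\in B}(1+42/b)$, which is bounded independently of $q$. For the squares,
\[
  \prod_{i\le q,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(q!)^2}{(q-j)!(q+j)!}
  =2\prod_{i=1}^j\Big(1-\frac j{q+i}\Big)\le2e^{-j^2/(2q)}.
\]
Including the four factors from $A$ gives $|w_{j^2}|\le2\cdot42^4j^{-8}e^{-j^2/(2q)}$. Since $v(j^2)/j^2\le16j^6e^{j^2/(4q)}$, the contribution of $j^2$ to the bound $\int v\,d|\Lambda|\le2\sum_b|w_b|v(b)/b$ is at most a constant times $j^{-2}$.
\end{proof}

Set $C_1=2e^{C_0}$ and $\eta=1/(3C_1)$, and define
\[
  \ell(\gamma)=\max\{|\gamma|,\ \eta D(\gamma)/2\},\qquad
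  \|\mu\|=\sum_\gamma|\mu(\gamma)|\,v(\ell(\gamma)).
\]

\begin{lemma}[Reversal with a small negative part]\label{lem:flip}
For each block $\gamma$ there are finitely supported nonnegative measures $\mathsf P_\gamma$ and $\mathsf N_\gamma$ on blocks of the opposite sign such that
\[
  V(\gamma)=V(\mathsf P_\gamma)-V(\mathsf N_\gamma),\qquad
  \|\mathsf P_\gamma\|\le\tfrac32v(\ell(\gamma)),\qquad
  \|\mathsf N_\gamma\|\le\tfrac12v(\ell(\gamma)).
\]
\end{lemma}

\begin{proof}
Let $\gamma$ have sign $-\epsilon$. If it is empty, take $\mathsf P_\gamma=\delta_{I^\epsilon(0)}$ and $\mathsf N_\gamma=0$. Assume from now on that it is not.

We first reverse one segment. Let $\Lambda^\epsilon$ be the image of $\Lambda$ under $y\mapsto I^\epsilon(y)$. By \eqref{eq:segment}, $V(\Lambda^\epsilon)$ is the permutation of length one. By \eqref{eq:inflate},
\[
  V(\tau[\Lambda^\epsilon,\ldots,\Lambda^\epsilon])=\tau\qquad(1\le|\tau|\le q).
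\]
For dyadic $0<x\le1$, define
\[
  E_x=\sum_{m=2}^q\frac{x^m}{m!}\Big(\iota_m^{-\epsilon}[\Lambda^\epsilon,\ldots,\Lambda^\epsilon]-\iota_m^{\epsilon}[\Lambda^\epsilon,\ldots,\Lambda^\epsilon]\Big).
\]
This signed measure is supported on blocks of sign $\epsilon$ with integer segment lengths. Since $\iota_m^+=\iota_m^-$ for $m\le1$,
\begin{equation}\label{eq:oneflip}
  V(\delta_{I^\epsilon(x)}+E_x)=V(I^{-\epsilon}(x)).
\end{equation}
Submultiplicativity of $v$ gives
\begin{equation}\label{eq:Ex}
  \sum_{\gamma'}|E_x(\gamma')|\,v(|\gamma'|)\le2\sum_{m\ge2}\frac{(C_0x)^m}{m!}\le C_1x^2.
\end{equation}

Because this bound is quadratic in $x$, subdivision makes the total correction small. Let $D'$ be the largest power of two not exceeding $2\ell(\gamma)/\eta$. Then $D'\ge D(\gamma)$ and $D'\ge|\gamma|/\eta$. Subdivide $\gamma$ into $p=D'|\gamma|$ segments of length $x=1/D'$, and let $\sigma\in\Sym_p$ be their vertical order. Note that $px^2\le\eta$. By \eqref{eq:inflate} and \eqref{eq:oneflip}, the measure
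\[
  \mu=\sigma[\delta_{I^\epsilon(x)}+E_x,\ldots,\delta_{I^\epsilon(x)}+E_x]
\]
satisfies $V(\mu)=V(\gamma)$. Expand it as $\mu=\delta_{\bar\gamma}+\mathcal E$, where $\bar\gamma=\sigma[I^\epsilon(x),\ldots,I^\epsilon(x)]$ and $\mathcal E$ collects the terms with at least one factor $E_x$.

Consider a block $\gamma'$ in this expansion, and let $z$ be the total length of its parts drawn from $E_x$. Then $|\gamma'|\le|\gamma|+z$ and $D(\gamma')\le D'\le2\ell(\gamma)/\eta$. Hence $\ell(\gamma')\le\ell(\gamma)+z$. In particular $\ell(\bar\gamma)\le\ell(\gamma)$, and by \eqref{eq:Ex},
\[
  \|\mathcal E\|\le v(\ell(\gamma))\{(1+C_1x^2)^p-1\}\le(e^{1/3}-1)\,v(\ell(\gamma))\le\tfrac12v(\ell(\gamma)).
\]
Take $\mathsf N_\gamma$ to be the negative part of $\mathcal E$, and $\mathsf P_\gamma$ to be $\delta_{\bar\gamma}$ plus its positive part.
\end{proof}

\subsection{Exact matching}

The negative part in Lemma~\ref{lem:flip} cannot be moved to the other side of the identity, because its blocks have the wrong sign there. We instead reverse it again, and repeat.

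\begin{theorem}[Matching pattern volumes]\label{thm:match}
There is an absolute positive integer $K$ with the following property. For every $q\ge1$ there are probability laws $\PP^+$ and $\PP^-$, on blocks of sign $+$ and $-$ respectively, such that
\[
  \E^+V_\tau(\gamma)=\E^-V_\tau(\gamma)\qquad\text{whenever }|\tau|\le q.
\]
Under either law, $\E|\gamma|\ge1/K$, each of $\E|\gamma|^2$, $\E\,p(\gamma)^2$ and $\E e^{|\gamma|/(4q)}$ is at most $K$, and
\[
  \PP\{D(\gamma)>Kq^2\}\le Ke^{-q}.
\]
\end{theorem}

\begin{proof}
Start with $\mu_0=\delta_{I^+(1)}$, for which $\|\mu_0\|=v(1)\le21$. For $j\ge0$ define
\[
  \mu_{j+1}=\sum_\gamma\mu_j(\gamma)\mathsf N_\gamma,\qquad
  \nu_j=\sum_\gamma\mu_j(\gamma)\mathsf P_\gamma.
\]
These measures are nonnegative. The blocks of $\mu_j$ have sign $(-1)^j$, and those of $\nu_j$ have the opposite sign. Lemma~\ref{lem:flip} gives
\[
  V(\nu_j)=V(\mu_j)+V(\mu_{j+1}),\qquad\|\mu_j\|\le21\cdot2^{-j},\qquad\|\nu_j\|\le\tfrac32\|\mu_j\|.
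\]
Put
\[
  \mathsf A^+=\mu_0+\nu_1+\nu_3+\cdots,\qquad\mathsf A^-=\nu_0+\nu_2+\nu_4+\cdots.
\]
Each $\mathsf A^\epsilon$ is a nonnegative measure on blocks of sign $\epsilon$, with norm at most $84$. By \eqref{eq:total}, $V_\tau(\gamma)\le(4q)^{|\tau|}v(\ell(\gamma))$. Thus the following sums converge absolutely, and
\[
  V(\mathsf A^+)=\sum_{j\ge0}V(\mu_j)=V(\mathsf A^-).
\]
The coordinate of the empty permutation shows that the two measures have the same total mass, which lies in $[1,84]$. The coordinate of length one shows that they give the same integral to $|\gamma|$, and this is at least one because $\mathsf A^+\ge\mu_0$.

Divide by the common mass to obtain $\PP^\pm$. Then $\E^\pm|\gamma|\ge1/84$ and $\E^\pm v(\ell(\gamma))\le84$. The moment bounds follow from $|\gamma|\le\ell(\gamma)$ and $p(\gamma)\le D(\gamma)|\gamma|\le2\ell(\gamma)^2/\eta$. Finally, $D(\gamma)>8q^2/\eta$ implies $v(\ell(\gamma))\ge e^q$, so Markov's inequality gives the tail bound.
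\end{proof}

\section{The lower bound}\label{sec:lower}

\subsection{Sampling a block}

Put $\lambda=1/(16q)$. The \emph{Poisson pattern} of a block $\gamma$ is the pattern of the points $(t,g_\gamma(t))$, where $t$ runs through a Poisson process of rate $\lambda$ on $[0,|\gamma|]$.

\begin{lemma}[Poisson patterns]\label{lem:poisson}
The laws of the Poisson pattern under $\PP^+$ and $\PP^-$ have total variation distance at most $K2^{-q}$.
\end{lemma}

\begin{proof}
Let $\tau\in\Sym_m$. For a nonempty block, $m!\,V_\tau(\gamma)/|\gamma|^m$ is the probability that $m$ uniform points have pattern $\tau$. Such points can be obtained by deleting $l$ of $m+l$ uniform points at random. Hence $|\gamma|^lV_\tau(\gamma)$ is a fixed linear combination of the $V_\sigma(\gamma)$ with $\sigma\in\Sym_{m+l}$, and this also holds for an empty block. Its expectations under $\PP^+$ and $\PP^-$ therefore agree when $m+l\le q$.

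Given $\gamma$, the Poisson pattern equals $\tau$ with probability $e^{-z}\lambda^mV_\tau(\gamma)$, where $z=\lambda|\gamma|$. Replace $e^{-z}$ by its Taylor polynomial of degree $q-m$ if $m\le q$, and by zero otherwise. The resulting quantities have the same expectations under both laws. By \eqref{eq:total}, the sum over $\tau$ of the absolute errors is at most
\[
  \sum_{m=0}^q\frac{z^m}{m!}\,\frac{z^{q+1-m}}{(q+1-m)!}+\frac{z^{q+1}}{(q+1)!}
  =\frac{(2z)^{q+1}}{(q+1)!}\le2^{-q-1}e^{|\gamma|/(4q)}.
\]
Take expectations and apply Theorem~\ref{thm:match}.
\end{proof}

\subsection{Reduction to ranks}

The next lemma shows that the observed angles give no advantage over their ranks when the marginals are unknown. It adapts the Ramsey argument of Diakonikolas, Kane and Nikishkin \cite{dkn}; see also \cite{dkl,parity}.

\begin{lemma}[Rules based on ranks suffice]\label{lem:ramsey}
For every rule $\varphi$ and every $\zeta>0$ there are a function $\Phi:\Sym_n\to[0,1]$ and random orientation-preserving piecewise linear homeomorphisms $\psi,\chi$ of $\T$ with the following property. If $(S_i,U_i)_{i\le n}$ is an iid sample with uniform marginals on $[0,1)$, independent of $(\psi,\chi)$, and $\pi$ is its pattern, then
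\[
  \big|\E\,\varphi\big((\psi(S_i),\chi(U_i))_{i\le n}\big)-\E\,\Phi(\pi)\big|\le\zeta.
\]
\end{lemma}

\begin{proof}
By exchangeability we may assume that $\varphi$ is symmetric in the observations. Let $J_1<J_2<\cdots$ be disjoint closed intervals of positive length in $(0,1)$. For indices $a_1<\cdots<a_n<b_1<\cdots<b_n$, put
\[
  \Phi_{a,b}(\tau)=\E\,\varphi\big((Z_{a_i},Z_{b_{\tau(i)}})_{i\le n}\big),\qquad\tau\in\Sym_n,
\]
where the $Z_j$ are independent and $Z_j$ is uniform on $J_j$. Rounding these $n!$ numbers gives a finite colouring of the sets of $2n$ indices. By Ramsey's theorem, there is an infinite set of indices all of whose $2n$-element subsets have one colour. Keep only these indices and renumber them. There is then a single $\Phi$ with $|\Phi_{a,b}-\Phi|\le\zeta/2$ for all $a,b$.

Divide $[0,1]$ into $N$ equal cells, and call the middle fraction $1-\alpha$ of a cell its core. Choose $t>0$ smaller than the gaps between $J_1,\ldots,J_{2N+1}$ and smaller than $\alpha$ times each of their lengths. Let $\psi$ map the $j$th core increasingly and affinely onto $[Z_j,Z_j+t]$, fix $0$ and $1$, and be linear in between. Define $\chi$ in the same way from $Z_{N+1},\ldots,Z_{2N}$.

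Except with probability at most $n^2/N+2n\alpha$, the $S_i$ lie in distinct cores and so do the $U_i$. Given such a sample, the $2n$ transformed coordinates are distinct variables $Z_j$, each shifted by a constant in $[0,t]$. Removing the shifts changes their joint law by at most $2n\alpha$ in total variation. The conditional mean of $\varphi$ is therefore within $2n\alpha+\zeta/2$ of $\Phi(\pi)$. Choose $N$ and $\alpha$ so that $n^2/N+4n\alpha\le\zeta/2$.
\end{proof}

\subsection{From blocks to covering maps}

\begin{theorem}[Lower bound on the error]\label{thm:lower}
There are absolute constants $q_0$ and $C_2\ge1$ such that, for integers $q\ge q_0$ and $n\ge1$, every rule has worst-case error at least
\begin{equation}\label{eq:lower}
  \frac12\Big(1-\frac{C_2}n\Big)\exp(-C_2qn2^{-q})
\end{equation}
over each of the following classes:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item the laws in $\mathcal W_k^+\cup\mathcal W_k^-$ with $|\deg f|=k$, if $k\ge C_2qn$;
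\item the balanced laws in $\mathcal W_k^+\cup\mathcal W_k^-$, if $k\ge C_2q^3n$.
\end{enumerate}
In both cases $f$ may be required to be piecewise linear, and $X$ to have a positive, piecewise constant density.
\end{theorem}

\begin{proof}
Take $C_2=384K^3$ and $M=4Kn/\lambda=64Kqn$. Fix one of the two classes, with the additional requirements on $f$ and $X$. Let $\varphi$ have worst-case error $\varrho$ on it. Fix $\zeta>0$ and take $\Phi,\psi,\chi$ from Lemma~\ref{lem:ramsey}.

\emph{Step 1: the rule determines the sign of a block.}
Call a nonempty block $\Gamma$ \emph{admissible} if
\[
  p(\Gamma)\le3KM,\qquad|\Gamma|\le3KM,\qquad D(\Gamma)\le Kq^2.
\]
In case (i), subdivide such a block into exactly $k$ segments. In case (ii), subdivide it into $D(\Gamma)|\Gamma|\le k$ equal segments. Rescale its map to a map $g$ of $[0,1]$, which preserves Lebesgue measure.

We make each segment into one full turn. Suppose the sign is $+$. On a closed interval inside the $i$th segment, put $\tilde f=g+i-1$. Extend $\tilde f$ linearly to the values $i-1$ and $i$ at the left and right ends of that segment. For sign $-$, use $g-i$ and the end values $-(i-1)$ and $-i$. This defines a piecewise linear covering map $f$ with the sign of $\Gamma$ and one turn per segment. We can arrange that $f=g$ outside a set of measure $\zeta/n$.

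For uniform $S$ and every realization of $(\psi,\chi)$, the law of $(\psi(S),\chi(f(S)))$ belongs to the chosen class. Let $\Phi(\Gamma)$ be the mean of $\Phi$ at the pattern of $n$ uniform points on the graph of $g$. Applying Lemma~\ref{lem:ramsey} to $(S,g(S))$ gives, for admissible blocks,
\begin{equation}\label{eq:blockerror}
  1-\Phi(\Gamma)\le\varrho+2\zeta\quad\text{for sign }+,\qquad
  \Phi(\Gamma)\le\varrho+2\zeta\quad\text{for sign }-.
\end{equation}

\emph{Step 2: a coupling.}
By Lemma~\ref{lem:poisson}, we can couple blocks $\gamma^\pm$ with laws $\PP^\pm$, together with their Poisson patterns $\pi^\pm$, so that $\PP(\pi^+\ne\pi^-)\le K2^{-q}$. Call this quadruple \emph{good} if $\pi^+=\pi^-$ and both $D(\gamma^\pm)\le Kq^2$. It fails to be good with probability at most $\theta=3K2^{-q}$. Choose $q_0$ so that $\theta\le\lambda/(8K^3)$ for all $q\ge q_0$.

Take $M$ independent copies, fix any $\sigma\in\Sym_M$, and put
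\[
  \Gamma^\pm=\sigma[\gamma_1^\pm,\ldots,\gamma_M^\pm],\qquad
  \Pi^\pm=\sigma[\pi_1^\pm,\ldots,\pi_M^\pm].
\]
For each sign $\epsilon$, the conditional law of $\Pi^\epsilon$ given $\Gamma^\epsilon$ is that of its Poisson pattern. Let $H^\epsilon$ be the event that $\Gamma^\epsilon$ is admissible and $|\Pi^\epsilon|\ge n$.

For a permutation $\Pi$ of length at least $n$, let $\bar\Phi(\Pi)$ be the average of $\Phi$ over its $n$-point subpatterns. Given their number, the points of a Poisson process are iid uniform. Hence on $H^\epsilon$ the conditional mean of $\bar\Phi(\Pi^\epsilon)$, given $\Gamma^\epsilon$ and $|\Pi^\epsilon|$, is $\Phi(\Gamma^\epsilon)$. By \eqref{eq:blockerror},
\begin{equation}\label{eq:overlap}
\begin{aligned}
  2\varrho+4\zeta&\ge\E\big[1-\bar\Phi(\Pi^+);H^+\big]+\E\big[\bar\Phi(\Pi^-);H^-\big]\\
  &\ge\PP\big(H^+\cap H^-\cap\{\Pi^+=\Pi^-\}\big).
\end{aligned}
\end{equation}

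\emph{Step 3: the probability of agreement.}
Since $\theta\le1/2$, all $M$ copies are good with probability at least
\[
  (1-\theta)^M\ge e^{-2\theta M}\ge\exp(-C_2qn2^{-q}).
\]
Condition on this event. Then $\Pi^+=\Pi^-$ and $D(\Gamma^\pm)\le Kq^2$. The copies remain iid, and the mean of a nonnegative function of one copy is at most doubled.

In particular, $p(\gamma_i^\pm)$ and $|\gamma_i^\pm|$ have conditional first and second moments at most $2K$. By Chebyshev's inequality, each of the four sums $p(\Gamma^\pm)$ and $|\Gamma^\pm|$ exceeds $3KM$ with conditional probability at most $2/M$.

Before conditioning, $\E|\pi^+|\ge\lambda/K$ and $\E|\pi^+|^2=\lambda\E|\gamma^+|+\lambda^2\E|\gamma^+|^2\le2K\lambda$. By the Cauchy--Schwarz inequality, the conditional mean of $|\pi^+|$ is at least
\[
  \frac\lambda K-\sqrt{2K\lambda\theta}\ge\frac\lambda{2K}.
\]
Thus $|\Pi^+|$ has conditional mean at least $2n$ and conditional variance at most $4K\lambda M=16K^2n$. It is below $n$ with conditional probability at most $16K^2/n$. When it is at least $n$, both blocks $\Gamma^\pm$ are nonempty.

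The conditional probability of $H^+\cap H^-$ is therefore at least $1-8/M-16K^2/n\ge1-C_2/n$. Substitute in \eqref{eq:overlap} and let $\zeta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

For part (a), put $L=\log(1/\delta)>1$ and $x=k/L$.

We begin with the upper bound. Choose an absolute $x_0\ge3$ such that $432e^{-18}\sqrt x\ge\log x$ for all $x\ge x_0$. If $x<x_0$, the bound $n^*\le2k+1$ from Lemma~\ref{lem:mean} has the required order. Otherwise take $n=\lceil432k/\log x\rceil$ and $r=\lceil12k/n\rceil$. Then $r\le1+(\log x)/36$, and so
\[
  ne^{-18r}\ge432e^{-18}L\frac{\sqrt x}{\log x}\ge L.
\]
In particular $n\ge e^{18r}\ge4r$. Theorem~\ref{thm:upper} shows that the sign of $T_{n,r}$ has error at most $\delta$. Since $k\ge x\ge3$, this $n$ is at most a constant times $k/\log(2+x)$.

For the lower bound, take $q=\lceil C_3\log(2+x)\rceil$, with the absolute constant $C_3$ large enough that $q\ge q_0$ and $2^q\ge10x$. Let $n=\lfloor k/(C_2q)\rfloor$. Then $C_2qn2^{-q}\le L/10$. If $n\ge10C_2$, Theorem~\ref{thm:lower}(i) gives an error of at least $0.45\,\delta^{1/10}$, which exceeds $\delta$ because $\delta\le1/4$. At least $n+1>k/(C_2q)$ observations are then needed. If $n<10C_2$, then $k/q$ is bounded by an absolute constant, and the claim follows from $n^*\ge1$.

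For the first claim in (b), apply Theorem~\ref{thm:upper} with $r=\lfloor(\log n)/36\rfloor$. For the second claim in (b), and for (c), apply the two cases of Theorem~\ref{thm:lower} with $q=\lceil3\log_2n\rceil$. For large $n$ we have $qn2^{-q}\le1/n$, so \eqref{eq:lower} is at least $1/2-C_2/n$.\qed

\begin{remark}[Real-valued data]
Section~\ref{sec:upper} does not use continuity of the lift. A function from $[0,1)$ to $[0,1)$ that is strictly increasing on each of $k$ intervals has an increasing lift, obtained by adding $i-1$ on the $i$th interval. In the other direction, Step 1 above can use $g$ itself in place of $f$. Hence the order in Theorem~\ref{thm:main}(a) is also the sample size needed to decide whether a function with at most $k$ pieces is strictly increasing on all of them or strictly decreasing on all of them, from noiseless observations with an unknown non-atomic design.
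\end{remark}

\section{Discussion}

The cyclic rank increments behind the circular Chatterjee coefficient also carry information about direction. For noiseless monotone windings, adjacent increments give the direction with certainty when there are fewer than $n/2$ turns. Larger lags extend the range to order $n\log n$ turns, and with unknown marginals no statistic extends it by more than a constant factor. Remark~\ref{rem:known} shows that the restriction to ranks is costly here. With a known predictor law, order $\sqrt k$ observations suffice, while rank rules still need order $k/\log k$.

We have not optimized the constants, and our bounds do not show a benefit from larger lags at practical sample sizes. The lower bounds extend to any larger model, including one that allows noise of unknown and possibly zero size, but the upper bound is proved only without noise.

Two questions remain. For balanced laws and a fixed error probability, we have placed the sample size between the orders $k/\log^3k$ and $k/\log k$, without finding the power of the logarithm. Also, the maps in our lower bound move at very uneven speeds within each turn. We do not know the answer when the speed, in rank coordinates, stays between two fixed positive multiples of $k$.

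\begin{thebibliography}{99}\small

\bibitem{albert} M.~H. Albert and M.~D. Atkinson. Simple permutations and pattern restricted permutations. \emph{Discrete Math.}, 300:1--15, 2005.

\bibitem{bayerdiaconis} D.~Bayer and P.~Diaconis. Trailing the dovetail shuffle to its lair. \emph{Ann. Appl. Probab.}, 2:294--313, 1992.

\bibitem{bfh} E.~Blais, R.~Ferreira Pinto Jr., and N.~Harms. VC dimension and distribution-free sample-based testing. In \emph{Proc. STOC}, 2021.

\bibitem{chatterjee} S.~Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116:2009--2022, 2021.

\bibitem{cdlss} X.~Chen, A.~De, C.~H. Lee, R.~A. Servedio, and S.~Sinha. Polynomial-time trace reconstruction in the smoothed complexity model. In \emph{Proc. SODA}, 2021.

\bibitem{dettehan} H.~Dette and F.~Han. Efficient estimation of measures of functional dependence. arXiv:2610.25421, 2026.

\bibitem{dkl} I.~Diakonikolas, D.~M. Kane, and S.~Liu. Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154, 2023.

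\bibitem{dkn} I.~Diakonikolas, D.~M. Kane, and V.~Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. In \emph{Proc. FOCS}, 2015. arXiv:1508.05538.

\bibitem{parity} R.~Ferreira Pinto Jr. and N.~Harms. Distribution testing under the parity trace. arXiv:2304.01374, 2023.

\bibitem{fisherlee} N.~I. Fisher and A.~J. Lee. A correlation coefficient for circular data. \emph{Biometrika}, 70:327--332, 1983.

\bibitem{fulman} J.~Fulman. Affine shuffles, shuffles with cuts, the Whitehouse module, and patience sorting. \emph{J. Algebra}, 231:614--639, 2000.

\bibitem{js} S.~R. Jammalamadaka and Y.~R. Sarma. A correlation coefficient for angular variables. In \emph{Statistical Theory and Data Analysis II}. North-Holland, 1988.

\bibitem{linhan} Z.~Lin and F.~Han. On boosting the power of Chatterjee's rank correlation. \emph{Biometrika}, 110:283--299, 2023.

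\bibitem{majumdar} S.~Majumdar. A circular Chatterjee's correlation coefficient. arXiv:2605.22062, 2026.

\bibitem{mazooji} K.~Mazooji and I.~Shomorony. Substring density estimation from traces. arXiv:2210.10917, 2022.

\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{mst} P.~Mikusi\'nski, H.~Sherwood, and M.~D. Taylor. Shuffles of Min. \emph{Stochastica}, 13:61--74, 1992.

\bibitem{brace} M.~H. Ngou, Y.~Li, Z.~Lin, and Z.~Cai. BRACE: Blockwise rank aggregation for correlation estimation. arXiv:2609.28269, 2026.

\bibitem{ottolinichen} A.~Ottolini and R.~Chen. Cutoff in total variation for the shelf shuffle. arXiv:2410.17345, 2024.

\bibitem{siburg} K.~F. Siburg. The monotone part of Chatterjee's rank correlation. arXiv:2610.35340, 2026.

\bibitem{szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

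\bibitem{valiant} G.~Valiant and P.~Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{Proc. STOC}, 2011.

\bibitem{wuyang} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47:857--883, 2019.

\end{thebibliography}

\end{document}
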